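# FAQ over Power Sums: Fixed-Parameter Approximation in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different aggregates in a functional aggregate query (FAQ) do not commute. The InsideOut algorithm of Abo Khamis, Ngo and Rudra must therefore respect their order, and its exponent, the FAQ-width, is unbounded even on acyclic hypergraphs. We ask whether an approximate answer has to pay this price.

We answer the question for non-negative real factors and power-sum aggregates $(a^p+b^p)^{1/p}$, optionally followed by an innermost block of max. The power sums may come in any order and alternate any number of times. We give a randomized algorithm that approximates such a query $\varphi$ to relative error $\varepsilon$ in time $g(\varphi)\,N^{O(\kappa\cdot\mathsf{subw})}\varepsilon^{-O(1)}$. Here $N$ is the largest factor size, $\mathsf{subw}$ is the submodular width of the hypergraph, and $\kappa$ is the ratio of the largest exponent $p$ to the smallest.

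Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor as a function of $\kappa$ and the width. Under the same hypothesis, a recursively enumerable class of these queries with bounded $\kappa$ has a fixed-parameter approximation scheme exactly when its submodular width is bounded.

## 1 Introduction

### 1.1 Motivating examples

For $0<p<\infty$ and $f\ge0$, write $\bigoplus^{p}_x f(x)=(\sum_x f(x)^p)^{1/p}$.

**Example 1.1 (Degree sequences of joins).** Join the relations $R_i(X_i,Y)$, $i\in[k]$, and group by $X_1,\dots,X_k$. The $\ell_p$-norm of the group sizes is
$$\textstyle\bigoplus^p_{x_1}\cdots\bigoplus^p_{x_k}\sum_y\prod_i R_i(x_i,y).$$
Norms of degree sequences are used to bound join sizes [4].

**Example 1.2 (Conditional Rényi entropy).** A hidden Markov model with states $s_i$ emits pairs $(a_i,b_i)$. Arimoto's entropy of order $p$ of the first stream given the second is a multiple of the logarithm of
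$$\textstyle\sum_{b_1,\dots,b_k}\bigoplus^p_{a_1,\dots,a_k}\sum_{s_0,\dots,s_k}\prod_i\psi_i(s_{i-1},a_i,b_i,s_i).$$

**Example 1.3 (Smoothed planning).** The optimal value of a partially observable decision process alternates a maximum over actions with a sum over observations. Replacing each maximum by a power sum, in the spirit of power-mean backups [10], gives
$$\textstyle\bigoplus^p_{a_1}\sum_{o_1}\cdots\bigoplus^p_{a_k}\sum_{o_k}\sum_{s_0,\dots,s_k}\prod_i\psi_i(s_{i-1},a_i,o_i,s_i).$$

All three are FAQ queries [1] with acyclic hypergraphs. For $p\neq1$ each has FAQ-width $k$, so the guarantee for InsideOut is $\tilde O(N^k)$.

### 1.2 Power-sum queries

Let $\mathcal H=([n'],\mathcal E)$ be a hypergraph without isolated vertices. A *power-sum query* has the form
$$\varphi=\textstyle\bigoplus^{p_1}_{x_1}\cdots\bigoplus^{p_n}_{x_n}\ \max_{x_{n+1},\dots,x_{n'}}\ \prod_{S\in\mathcal E}\psi_S(\mathbf x_S),\tag{1}$$
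where $1\le n\le n'$, the $p_t$ are positive rationals, and the factors take values in $\mathbb R_+$. The max block may be empty. The *spread* of $\varphi$ is
$$\kappa=\max_t p_t\,/\min_t p_t.$$
If a query has free variables, each entry of its output has the form (1).

This family of aggregates is canonical. By a theorem of Bohnenblust [8], a non-decreasing operation that forms a commutative semiring with the usual product on $\mathbb R_+$ is either a power sum or max. So (1) allows every strictly increasing semiring aggregate in every position.

An *$\varepsilon$-approximation*, for $0<\varepsilon<1$, is an output that lies in $[e^{-\varepsilon}\varphi,e^{\varepsilon}\varphi]$ with probability at least $3/4$. A class of queries has an *FPTRAS* if such an output can be computed in time $g(\varphi)$ times a polynomial in the input size and $1/\varepsilon$. Here $g$ is a computable function of the query expression alone.

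### 1.3 Input representation

Each factor is given by listing its non-zero entries, of which there are at most $N\ge2$. An operation on a value counts as one step. This covers arithmetic, comparison, $\exp$, $\ln$, and tossing a coin with a given bias.

The unit-cost convention is only a convenience. Section 5 needs irrational numbers only up to a constant factor. Section 6 uses them as coin biases and inside estimates that tolerate inverse polynomial additive error. On rational inputs, an ordinary machine therefore incurs only polynomial overhead. The lower bounds concern ordinary machines.

### 1.4 Paper organization

Section 2 states the results, and Section 3 discusses earlier work. Section 4 fixes notation. Section 5 estimates a query within a polylogarithmic factor, and Section 6 refines the estimate. Section 7 proves the lower bounds.

## 2 Summary of contributions

### 2.1 Algorithmic contribution

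**Theorem 2.1.** There is a randomized algorithm that computes an $\varepsilon$-approximation of any power-sum query $\varphi$, with hypergraph $\mathcal H$ and spread $\kappa$, in time
$$g(\varphi)\cdot N^{O(\kappa\cdot\mathsf{subw}(\mathcal H))}\cdot\varepsilon^{-O(1)}.$$
The function $g$ is computable, and the constants in the exponents are absolute.

Neither the order of the power sums nor their number of alternations appears in the exponents. For fixed $p$, the three examples are approximated with an exponent of $N$ that is independent of $k$.

### 2.2 Matching lower bounds

The randomized exponential time hypothesis (rETH) says that, for some $\delta_0>0$, no bounded-error algorithm decides 3-CNF formulas with $\mu$ clauses in time $O(2^{\delta_0\mu})$. This is equivalent to the usual version in terms of variables [13]. Its strong form implies that CNF satisfiability on $v$ variables has no bounded-error algorithm with time $2^{(1-\delta)v}\mathrm{poly}(\mu)$, for any $\delta>0$.

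**Theorem 2.2.** Assume rETH. There is a constant $c>0$ with the following property. For all positive integers $\kappa,w$ with $\kappa w\ge1/c$, some power-sum query of spread $\kappa$ and fractional hypertree width at most $w$ cannot be approximated within a factor 2 in time $O(N^{c\kappa w})$. This holds even for $0/1$ factors.

**Corollary 2.3.** Assume rETH. A recursively enumerable class of power-sum queries of bounded spread has an FPTRAS if and only if its hypergraphs have bounded submodular width. No bound on arity or on alternation is needed.

At high precision, the FAQ-width can be the true exponent.

**Proposition 2.4.** For $k\ge2$, consider $\sum_{x_1}\cdots\sum_{x_k}\bigoplus^2_y\prod_i\psi_i(x_i,y)$. This query is acyclic, has spread 2, and has FAQ-width $k$. Under the strong form of rETH, it has no $\varepsilon$-approximation in time $N^{k-\delta}$ times a polynomial in $\log(1/\varepsilon)$ and the bit length of an entry, for any $\delta>0$.

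### 2.3 Main technical contribution

A natural approach is to sample the outermost block of variables and recurse. If each block needs $N^{\Omega(1)}$ samples, the exponent grows with the number of alternations. Our algorithm handles all levels together.

Up to a polylogarithmic factor, the value of a query is witnessed by a regular tree of join tuples. We guess its degrees and subsample each domain so that a polylogarithmic part of it survives. We must then find this small tree inside a join that may still be very large.

We build partial results along a tree decomposition that ignores the aggregate order. Whenever a partial result grows too large, we delete a large regular tree from it. Lemma 5.4 shows that this is safe. If the deleted tree is narrow at some level, it barely meets the witness. If it is wide at every level, it lifts back to the unsampled data and violates an upper bound that we have already enforced.

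## 3 Related work

### 3.1 Exact evaluation

InsideOut evaluates (1) in time $\tilde O(N^{\mathsf{faqw}(\varphi)})$ [1]. Joglekar, Puttagunta and Ré [15] also restrict decompositions to those compatible with the aggregate order. Submodular width was introduced by Marx [18] for constraint satisfaction, and PANDA [2] attains it. A variant for a single general semiring appears in [3].

### 3.2 Approximate counting

Counting the answers to a conjunctive query is the case of (1) with all $p_t=1$ and $0/1$ factors. Arenas et al. [6] give a fully polynomial scheme at bounded hypertree width. The closest result to ours is by Focke, Goldberg, Roth and Živný [12]. They give an FPTRAS at bounded adaptive width, which is equivalent to bounded submodular width, and a matching lower bound. Corollary 2.3 extends this classification of conjunctive queries from one block of sums to arbitrarily many non-commuting blocks.

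Bhattacharyya et al. [7] approximate a single $\ell_1$-norm of a tree-structured function by repeated sparsification. Nested norms of streamed matrices are studied in [14].

### 3.3 Graphical models

Liu and Ihler [17] and Ping, Liu and Ihler [20] study nested power sums and derive variational upper bounds for them. Marginal MAP, where a maximum stands outside a sum, is hard to approximate even on polytrees [19].

### 3.4 Techniques that we borrow

Making degrees uniform is a standard device [2, 18], as is subsampling domains at guessed rates [11]. Amplifying a coarse estimate goes back to Sinclair and Jerrum [21], for a single sum. Our amplification uses soft policy iteration, whose quadratic convergence in discounted decision processes was proved by Cen et al. [9]. We prove the undiscounted version with varying exponents that we need. The reduction for Theorem 2.2 follows the distributed PCP method [5, 16].

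## 4 Preliminaries

In Sections 4–6, constants may depend on the query, except in the exponents of $N$, $M$ and $1/\varepsilon$ in running times. The notation $\tilde O$ hides $(\log N)^{C}$ for a query-dependent $C$. Such a factor is at most $g(\varphi)N$.

Raising all factors to the power $\min_t p_t$, and dividing all exponents by it, raises $\varphi$ to that power. So we assume $1\le p_t\le\kappa$.

### 4.1 Mixed norms

For $A\subseteq[n]$, let $\Omega_A$ be the set of assignments to the variables in $A$. For $f:\Omega_A\to\mathbb R_+$, let $\|f\|$ be the result of applying the aggregates of $A$ in the order of (1). A *prefix* $u$ assigns an initial segment of $A$, and $f_u$ is the function of the remaining variables. We identify sets with their indicator functions.

The map $\|\cdot\|$ is a monotone norm. If $f$ and $f'$ have disjoint variable sets, then
$$\|ff'\|=\|f\|\,\|f'\|,\tag{2}$$
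however the two sets interleave. This follows by pulling a constant out of each aggregate in turn.

Put $F(x_1,\dots,x_n)=\max_{x_{n+1},\dots,x_{n'}}\prod_S\psi_S(\mathbf x_S)$, so that $\varphi=\|F\|$.

### 4.2 Tree forms

**Definition 4.1 (Tree form).** A *tree form* is a rooted tree with $m$ nodes, each having at most two children, together with the following data.

- The variables in $[n]$ are partitioned among the nodes.
- Each node has at most $M$ *states*. A state has a positive weight and a *label*, which assigns values to the variables of that node.
- Each tree edge has a relation saying which pairs of states are *compatible*.

A *run* chooses compatible states at all nodes. It spells the tuple formed by their labels, and its weight is the product of their weights. The form represents the function $f$ that maps $x$ to the largest weight of a run spelling $x$, or to 0 if there is none.

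We take $M\ge2$ and restrict each domain to the at most $M$ values occurring in labels. Dynamic programming evaluates $f(x)$ in time $O(M^2)$.

Let $A_z$ be the set of variables in the subtree of node $z$. For a state $s$ of $z$, let $L_{z,s}$ be the function on $\Omega_{A_z}$ represented by that subtree with $z$ fixed to $s$. Let $R_{z,s}$ be the function represented by the other nodes, subject to compatibility with $s$. Then $f=\max_sL_{z,s}R_{z,s}$, and (2) gives
$$\|L_{z,s}\|\,\|R_{z,s}\|\le\|f\|.\tag{3}$$

### 4.3 Submodular width

Let $b$ range over monotone submodular set functions with $b(\emptyset)=0$ and $b(S)\le1$ for all $S\in\mathcal E$. Then $\mathsf{subw}(\mathcal H)$ is the maximum over $b$ of the minimum, over tree decompositions, of the largest $b$-value of a bag. One has $\mathsf{subw}\le\mathsf{fhtw}\le\mathsf{faqw}$.

**Theorem 4.2 ([2, Section 6]; see also [18]).** Given relations of size at most $N$ on the edges of $\mathcal H$, one can compute in time $\tilde O(N^{\mathsf{subw}(\mathcal H)})$ a family of $O(1)$ tree decompositions, with a table for each bag. Every tuple in the join of the relations satisfies all tables of at least one decomposition.

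Apply this to the supports of the factors. Make each decomposition binary by duplicating bags. Assign each factor, and each variable of $[n]$, to one bag containing it. The states of a bag are its table rows, weighted by the product of its assigned factors, with rows of weight zero removed. Two rows are compatible if they agree on shared variables.

Thus $F$ is the pointwise maximum of $O(1)$ tree forms with $m=O(1)$ and $M=\tilde O(N^{\mathsf{subw}(\mathcal H)})$.

## 5 A coarse estimate

**Proposition 5.1.** Given a tree form representing $f$, one can compute in time $\tilde O(M^{4\kappa+4})$ a number that is within a factor $\tilde O(1)$ of $\|f\|$ with probability at least $3/4$.

### 5.1 Regular trees

Let $d=(d_t)_{t\in A}$ be a vector of positive integers. A non-empty $T\subseteq\Omega_A$ is a *$d$-tree* if every prefix occurring in $T$ that stops just before a variable $t$ is continued in $T$ by exactly $d_t$ values. Then
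$$|T|=\prod_td_t,\qquad\|T\|=\mathrm{val}(d):=\prod_td_t^{1/p_t}.$$
A *regular tree* is a $d$-tree for some $d$.

For a vector $d$ of positive reals, a set $W$ is *$d$-rich* if it contains a $\lceil d\rceil$-tree. In that case $\|W\|\ge\mathrm{val}(d)$. Operations on vectors are coordinatewise, and we ignore coordinates of variables that are already assigned.

Richness has a recursive description. If $t$ is the first variable, then $W$ is $d$-rich exactly when $W_a$ is $d$-rich for at least $d_t$ values $a$. With no variables left, rich means non-empty. So richness can be checked in time $\tilde O(|W|)$.

Put $\ell=1+\log_2M$ and $P=(2\ell^n)^n$.

**Lemma 5.2.**

(a) Every non-empty $W\subseteq\Omega_A$ contains a $d$-tree with $\mathrm{val}(d)\ge\|W\|/P$ whose degrees are powers of two. It also contains a regular tree of size at least $|W|/P$, which can be found in time $\tilde O(|W|)$.

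(b) If $T$ is a $d$-tree and $B\subseteq T$, then $|B|/|T|\le\|B\|/\|T\|$.

(c) If moreover $|B|<2^{-n}|T|$, then $T\setminus B$ is $(d/2)$-rich.

*Proof.* (a) We induct on $|A|$, losing a factor $2\ell^n$ per variable. For each value $a$ of the first variable with $W_a\neq\emptyset$, take the tree in $W_a$ given by induction. Group the values by the degree vectors of their trees. There are at most $\ell^n$ groups. By the triangle inequality, the tuples of $W$ starting in some group have norm at least $\|W\|/\ell^n$. Shrink that group by at most half, to a size that is a power of two, and combine its trees. For the second claim, run this construction with all exponents equal to 1.

(b) The ratio $\|B\|/\|T\|$ is an iterated power mean of the indicator of $B$ over $T$. All exponents are at least 1, so it is at least the arithmetic mean.

(c) One of $B$ and $T\setminus B$ is $(d/2)$-rich. This follows by induction, taking the majority among the values of the first variable. A $(d/2)$-rich set has at least $2^{-n}|T|$ elements, so it is not $B$. ∎

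### 5.2 Subsampling

Keep each value of variable $t$ independently with probability $r_t>0$, and let $\Gamma_t$ be the set of kept values. Write $W^\Gamma$ for the tuples of $W$ all of whose entries are kept. Call $t$ *thinned* if $r_t<1$.

**Lemma 5.3.** Fix $O(1)$ sets before sampling, and let $0<\gamma<1$. There is $h_0=O(\log(M/\gamma))$ such that, with probability at least $1-\gamma$, the following hold for each of these sets $W$ and every $d$.

(i) If $W$ is $d$-rich and $r_td_t\ge h_0$ for all thinned $t$, then $W^\Gamma$ is $(rd/2)$-rich.

(ii) If $W^\Gamma$ is $d$-rich and $d_t\ge h_0$ for all thinned $t$, then $W$ is $(d/2r)$-rich.

*Proof.* Consider the sets
$$E=\{a:W_{ua}\text{ contains an }e\text{-tree}\},$$
where $u$ stops just before a variable $t$ and $e$ is an integer vector with entries at most $M$. There are $O(M^n)$ such sets, and none depends on the sample. Chernoff bounds give two facts about each of them.

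- If $r_t|E|\ge h_0$, then $|E\cap\Gamma_t|\ge r_t|E|/2$, except with probability $e^{-h_0/8}$.
- We have $|E\cap\Gamma_t|<\max(h_0,2r_t|E|)$, except with probability $e^{-h_0/6}$.

Choose $h_0\ge1$ so that all these statements hold together with probability at least $1-\gamma$. We prove (i) and (ii) for every $W_u$ by induction, from long prefixes to short ones.

For (i), let $E$ consist of the values $a$ for which $W_{ua}$ is $d$-rich. Then $|E|\ge d_t$, so at least $r_td_t/2$ of them are kept. Induction applies to each kept value.

For (ii), let $E$ consist of the values $a$ for which $W_{ua}$ is $(d/2r)$-rich. Induction gives $|E\cap\Gamma_t|\ge d_t$, and hence $|E|\ge d_t/2r_t$.

When $r_t=1$, both steps hold without any concentration bound. ∎

### 5.3 The unweighted case

Suppose all weights are 1. The form then represents a set $J$, and each $L_{z,s}$ and $R_{z,s}$ is a set. Take $h_0$ from Lemma 5.3 for $m+1$ sets, and define
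$$\Lambda=\max(P,16^n),\qquad K=2^{n+1}mMP,$$
$$h=2^{n+3}mn\ell Ph_0,\qquad\Theta=P\big((2h)^nMK\Lambda^2\big)^\kappa.$$

Assume for now that, for every non-root node $z$ and state $s$, we have a number $\lambda_{z,s}$ within a factor $\Lambda$ of $\|L_{z,s}\|$. Let $D$ be a vector of positive integers, and let $D^z$ be its restriction to $A_z$.

**Algorithm Test($D$).**

1. At each non-root node $z$, discard the states $s$ with $\lambda_{z,s}>K\Lambda\,\mathrm{val}(D^z)$. Let $L_z$ be the union of the original sets $L_{z,s}$ over the remaining states of $z$. At the root, let $L_z=J$. These sets are not materialized.
2. Subsample with $r_t=\min(1,h/D_t)$.
3. Visit the nodes $z$ from the leaves upward.
   - Let $W_z$ consist of the tuples of $L_z^\Gamma$ whose restriction to $A_y$ lies in $W_y$ for each child $y$ of $z$.
   - If $z$ is not the root, then while $|W_z|>\Theta$, find a regular tree in $W_z$ of size at least $|W_z|/P$ and delete it.
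4. Accept if $W_{\rm root}$ is $(rD/8)$-rich.

**Lemma 5.4.** With probability at least $1-\gamma$, both of the following hold.

(a) If Test($D$) accepts, then $\|J\|\ge\mathrm{val}(D)/16^n$.

(b) If $J$ contains a $D$-tree and $\mathrm{val}(D)\ge\|J\|/P$, then Test($D$) accepts.

*Proof.* We apply Lemma 5.3 to the sets $L_z$, which include $J$, and to a set $T_1$ defined below. None of them depends on the sample.

(a) We have $W_{\rm root}\subseteq J^\Gamma$, and $r_tD_t/8=h/8\ge h_0$ for thinned $t$. So $J$ is $(D/16)$-rich by Lemma 5.3(ii).

(b) Fix a $D$-tree $T_0\subseteq J$. We follow it through the algorithm.

*Discarding states loses little.* Let $s$ be a discarded state of $z$. Let $B$ consist of the tuples of $T_0$ whose part outside $A_z$ lies in $R_{z,s}$. For a prefix $u$, let $u'$ be its part outside $A_z$. Then
$$\|B_u\|\le\|(R_{z,s})_{u'}\|\prod_{t\in A_z,\ t>|u|}D_t^{1/p_t}.$$
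This follows by induction from the last variable. At a variable $t\in A_z$, at most $D_t$ terms are non-zero, and all obey the same bound. At any other variable we use monotonicity.

Since $s$ was discarded, $\|L_{z,s}\|>K\,\mathrm{val}(D^z)$. With (3), we obtain
$$\|B\|\le\mathrm{val}(D^z)\|R_{z,s}\|\le\|J\|/K\le P\|T_0\|/K.$$
By Lemma 5.2(b), these sets $B$ together cover at most a fraction $mMP/K=2^{-n-1}$ of $T_0$.

Let $T_1$ be the rest of $T_0$. It is $(D/2)$-rich by Lemma 5.2(c). A run spelling a tuple $x\in T_1$ uses no discarded state, so $x_{A_z}\in L_z$ for all $z$. By Lemma 5.3(i), the set $T_1^\Gamma$ contains a $\lceil rD/4\rceil$-tree $T$.

*Every deleted tree has a narrow level.* Let $U$ be a $d$-tree deleted at $z$. We claim that
$$d_t<(h_0/h)\,r_tD_t\quad\text{for some }t\in A_z.\tag{4}$$
Otherwise $d_t\ge h_0$ for every thinned $t\in A_z$. As $U\subseteq L_z^\Gamma$, Lemma 5.3(ii) shows that $L_z$ is $(d/2r)$-rich. We have $r_tD_t\le h$, $d_t\ge1$, $1\le p_t\le\kappa$ and $|U|>\Theta/P$. Therefore
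$$\frac{\|L_z\|}{\mathrm{val}(D^z)}\ge\prod_{t\in A_z}\Big(\frac{d_t}{2h}\Big)^{1/p_t}\ge\frac{|U|^{1/\kappa}}{(2h)^n}>MK\Lambda^2.$$
But $L_z$ is a union of at most $M$ sets, each of norm at most $K\Lambda^2\mathrm{val}(D^z)$. This contradicts the triangle inequality and proves (4).

*Deletions lose little.* Choose $x$ uniformly from $T$, and let $t$ satisfy (4) for $U$. Given $x_{<t}$, the entry $x_t$ is uniform on at least $r_tD_t/4$ values. At most $d_t$ of them continue the corresponding prefix in $U$. Hence $x_{A_z}\in U$ with probability less than $4h_0/h$.

Each deletion removes at least a fraction $1/P$ of $W_z$, which starts with at most $M^n$ tuples. So there are at most $1+Pn\ln M\le Pn\ell$ deletions per node. The fraction of $T$ affected by any deletion is at most
$$mPn\ell\cdot4h_0/h=2^{-n-1}.$$
Every unaffected tuple reaches $W_{\rm root}$, by induction up the tree. By Lemma 5.2(c), $W_{\rm root}$ is $(rD/8)$-rich. ∎

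Run the test for each of the at most $\ell^n$ vectors $D$ whose entries are powers of two not exceeding $M$. Output the largest accepted $\mathrm{val}(D)$, or 0 if no test accepts. By Lemmas 5.2(a) and 5.4, the output is within a factor $\Lambda$ of $\|J\|$.

The same procedure supplies the numbers $\lambda_{z,s}$. Apply it to the subtree of $z$ with $s$ as the only root state. This needs only the numbers $\lambda_{y,s'}$ for proper descendants $y$ of $z$. So each number is computed once, from the leaves upward, with fresh randomness.

There are $\tilde O(M)$ tests in all. We may therefore take $1/\gamma=\tilde O(M)$, which gives $h=\tilde O(1)$ and $\Theta=\tilde O(M^{2\kappa})$. Step 3 examines at most $M\Theta^2$ candidates per node, each formed from a label and one tuple per child. Membership in $L_z$ is checked in time $O(M^2)$. The total time is $\tilde O(M^{4\kappa+4})$.

### 5.4 Weights

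*Proof of Proposition 5.1.* Compute $f_{\max}=\max_xf(x)$ and $\alpha(z,s)=\max_xL_{z,s}(x)$ by dynamic programming. We may assume $f_{\max}>0$, and we remove states with $\alpha(z,s)=0$. For a non-root node $z$ and a state $s$ of its parent, let $\beta(z,s)$ be the largest $\alpha(z,s')$ over states $s'$ compatible with $s$.

The number $\alpha(z,s)$ is the weight of $s$ times the product of $\beta(y,s)$ over the children $y$ of $z$. Hence a run $(s_z)_z$ has weight
$$f_{\max}\cdot\frac{\alpha({\rm root},s_{\rm root})}{f_{\max}}\prod_{z\ne{\rm root}}\frac{\alpha(z,s_z)}{\beta(z,s_{{\rm parent}(z)})}.$$
Each of these $m$ ratios lies in $(0,1]$. Each depends only on the root state or on one compatible pair.

For $j\in\{0,\dots,\lceil\log_2(2M^n)\rceil\}^m$, keep only the root states and compatible pairs whose ratio lies in the corresponding interval $(2^{-j_z-1},2^{-j_z}]$. Set all weights to 1, and let $J_j$ be the represented set. With $c_j=f_{\max}\prod_z2^{-j_z-1}$, we have pointwise
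$$\max_jc_jJ_j\ \le\ f\ \le\ \frac{f_{\max}}{2M^n}+2^m\sum_jc_jJ_j.$$
The constant term has norm at most $f_{\max}/2\le\|f\|/2$. There are $\tilde O(1)$ vectors $j$, so $\max_jc_j\|J_j\|$ is within a factor $\tilde O(1)$ of $\|f\|$. Apply Section 5.3 to each $J_j$, with $\gamma$ small enough for a union bound over all tests. ∎

**Corollary 5.5.** For any prefix $u$, one can estimate $\|F_u\|$ within a factor $\Lambda'=\tilde O(1)$, with failure probability $\gamma\le1/4$, in time $\tilde O(N^{O(\kappa\cdot\mathsf{subw}(\mathcal H))}\log(1/\gamma))$.

*Proof.* In each tree form of Section 4.3, remove the states whose labels contradict $u$. The norm of a maximum of $O(1)$ functions is within a constant factor of their largest norm. Apply Proposition 5.1 and take medians. ∎

## 6 From a coarse estimate to an approximation scheme

Nested importance sampling based on Corollary 5.5 would cost a power of $1/\varepsilon$ at every level. We avoid this by improving a sampling policy at all levels simultaneously.

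Each variable takes at most $N$ values in the support of $F$. Encode it by $\lceil\log_2N\rceil$ bits that inherit its exponent, and let $F$ vanish on unused codes. The norm is unchanged. In Sections 6.1 and 6.2, the index $t$ ranges over these $\nu=n\lceil\log_2N\rceil$ bits.

### 6.1 Policies and regret

Let $f:\{0,1\}^\nu\to\mathbb R_+$ be non-zero. A prefix $u$ is *live* if $\|f_u\|>0$. A *policy* $\pi$ gives each live prefix of length $t-1<\nu$ a distribution $\pi(\cdot\mid u)$ whose support is exactly the set of live continuations. The *ideal policy* is
$$\pi_f(a\mid u)=(\|f_{ua}\|/\|f_u\|)^{p_t}.$$

For $x$ in the support of $f$, put
$$e_t(x)=\frac1{p_t}\ln\frac{\pi(x_t\mid x_{<t})}{\pi_f(x_t\mid x_{<t})}.$$
If $x$ extends $u$, telescoping gives
$$Y_u(x):=\ln f(x)-\sum_{t>|u|}\frac{\ln\pi(x_t\mid x_{<t})}{p_t}=\ln\|f_u\|-\sum_{t>|u|}e_t(x).\tag{5}$$
The *regret* at $u$ is
$$\rho(u)=\ln\|f_u\|-\mathbb E_\pi[Y_u\mid u]=\mathbb E_\pi\Big[\sum_{t>|u|}e_t\ \Big|\ u\Big].$$
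It is non-negative, because the conditional mean of each $p_te_t$ is a relative entropy. This is the variational description of power sums used in [17, 20].

Call $\pi$ *$\eta$-good for $f$* if $\rho(u)\le\eta$ for all live $u$, and $|e_t(x)|\le\sqrt\eta$ for all $t$ and $x$. Put $\eta_0=1/(8\kappa)$.

**Lemma 6.1.** Suppose $f$ and $f'$ have the same support, on which $\ln(f'/f)$ takes values in an interval of length $\eta_0/2$. Then an $(\eta_0/4)$-good policy for $f$ is $\eta_0$-good for $f'$.

*Proof.* On passing from $f$ to $f'$, every $\ln\|f_u\|$ and every $Y_u(x)$ changes by a number in that interval. So $\rho(u)$ and $e_t(x)$ change by at most $\eta_0/2$. Finally, $\sqrt{\eta_0}/2+\eta_0/2\le\sqrt{\eta_0}$. ∎

### 6.2 Improving a policy

**Lemma 6.2.** Suppose we can evaluate $f$ and an $\eta$-good policy $\pi$, where $0<\eta\le\eta_0$. Then we can evaluate a policy $\pi'$ that is $2\kappa\eta^2$-good with probability at least $1-\gamma$. One evaluation of $\pi'$ uses $O(\nu^5\eta^{-2}(\nu+\log(1/\gamma)))$ evaluations of $\pi$ and $f$.

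*Proof.* Put $\delta=\eta/(10\nu)$. For each live $u$, let $y(u)$ be the average of $Y_u$ over $O(\nu^2\delta^{-2}(\nu+\log(1/\gamma)))$ independent continuations drawn from $\pi$. We compute $y(u)$ when it is first needed and store it.

By (5), $Y_u$ ranges over an interval of length at most $2\nu$. Hoeffding's inequality and a union bound show that, with probability at least $1-\gamma$, all the numbers $\sigma(u)=\ln\|f_u\|-y(u)$ satisfy
$$|\sigma(u)-\rho(u)|\le\delta.$$
Assume this event. In particular, $\sigma(u)\in[-\delta,\eta+\delta]$.

Fix a live $u$ of length $t-1$, and write $p=p_t$. Define $\pi'(a\mid u)$ to be proportional to $e^{py(ua)}$ on live continuations. Equivalently,
$$\pi'(a\mid u)=\frac{\pi_f(a\mid u)e^{-p\sigma(ua)}}Z,\qquad Z=\sum_a\pi_f(a\mid u)e^{-p\sigma(ua)}.$$
Let $\bar\sigma$ and $V(u)$ be the mean and variance of $\sigma(ua)$ under $\pi'(\cdot\mid u)$. Note that $\mathbb E_{\pi'}e^{p\sigma(ua)}=1/Z$.

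*The drift is small.* Since $\rho(u)=\mathbb E_\pi[e_t+\rho(ua)]$, Jensen's inequality gives
$$Z\ge e^{-p\delta}\,\mathbb E_\pi e^{-p(e_t+\rho(ua))}\ge e^{-p(\rho(u)+\delta)}.$$
A second application gives $e^{p\bar\sigma}\le1/Z$. Hence
$$\bar\sigma\le\sigma(u)+2\delta.\tag{6}$$

*The new error is a variance.* The error of $\pi'$ is $e'_t=-\sigma(ua)-(\ln Z)/p$. The number $-(\ln Z)/p$ lies in $[-\delta,\eta+\delta]$. Thus
$$|e'_t|\le\eta+2\delta\le1.2\eta\le\sqrt{2\kappa\eta^2}.$$
Also $|p(\sigma(ua)-\bar\sigma)|\le1$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ now gives
$$\mathbb E_{\pi'}[e'_t\mid u]=\frac1p\ln\mathbb E_{\pi'}e^{p(\sigma(ua)-\bar\sigma)}\le\kappa V(u).\tag{7}$$

*The variances telescope.* Let $\Phi(u)=(\eta+\delta-\sigma(u))^2$, which lies in $[0,(\eta+2\delta)^2]$. By (6),
$$\mathbb E_{\pi'}\Phi(ua)=V(u)+(\eta+\delta-\bar\sigma)^2\ge V(u)+\Phi(u)-4\delta(\eta+2\delta).$$
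Sum this inequality along a path drawn from $\pi'$, starting at any live prefix. With (7), the regret of $\pi'$ at that prefix is at most
$$\kappa\big[(\eta+2\delta)^2+4\nu\delta(\eta+2\delta)\big]\le\kappa(1.44+0.48)\eta^2\le2\kappa\eta^2.\qquad∎$$

### 6.3 Proof of Theorem 2.1

*A starting point.* For each prefix $u$ of the original variables, let $\hat F(u)$ be the estimate from Corollary 5.5, computed on demand and stored. There are at most $2N^n$ prefixes. At an extra cost of $O(\log N)$ per estimate, all are accurate with probability at least $0.95$. If the estimate for the empty prefix is 0, return 0.

Otherwise define
$$q(a\mid u)=\frac{\hat F(ua)^{p_t}}{\sum_b\hat F(ub)^{p_t}},\qquad G(x)=\prod_{t=1}^nq(x_t\mid x_{<t})^{1/p_t},$$
with $G(x)=0$ as soon as one factor vanishes. Then $G$ has the same support as $F$. With exact estimates it would equal $F/\|F\|$, and each of its $n$ factors is within a factor $\Lambda'^2$ of its exact version. So $\ln(F/G)$ takes values in an interval of length $4n\ln\Lambda'=O(\log\log N)$.

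Induction from the last variable gives $\|G_u\|=\prod_{t\le|u|}q(u_t\mid u_{<t})^{1/p_t}$. The ideal policy for $G$ therefore draws each variable from $q$, bit by bit. We can evaluate this policy and $G$ with $O(N)$ calls to $\hat F$. We can evaluate $F$ from its tree forms.

*Moving from $G$ to $F$.* Put $f_i=G^{1-i/k}F^{i/k}$. Choose $k=O(\log\log N)$ so that Lemma 6.1 applies to consecutive functions. The ideal policy for $f_0=G$ is $(\eta_0/4)$-good.

An $(\eta_0/4)$-good policy for $f_i$ is $\eta_0$-good for $f_{i+1}$. Since $2\kappa\eta_0^2=\eta_0/4$, one use of Lemma 6.2 restores the invariant. After $k$ uses we have an $(\eta_0/4)$-good policy for $F$.

*Reaching accuracy $\varepsilon$.* Each further use of Lemma 6.2 squares $2\kappa\eta$. After $k'=O(1+\log\log(3/\varepsilon))$ uses, we have $\eta\le\varepsilon/2$. Estimate the mean of $Y_u$ at the empty prefix within $\varepsilon/2$, using $O(\nu^2/\varepsilon^2)$ samples, and return its exponential.

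Take $\gamma=1/(20(k+k'))$ in each use of Lemma 6.2, and failure probability $0.05$ in the final estimate. The output is then an $\varepsilon$-approximation.

*Running time.* The costs of the nested policies multiply. In the last $k'$ layers, the input value $\eta$ exceeds $\varepsilon/2$, and $2\kappa\eta$ is squared each time. So the product of their values $1/\eta$ is at most $(2\kappa)^{k'}\varepsilon^{-2}$.

The total number of evaluations of $F$, $G$ and the starting policy is therefore at most
$$\varepsilon^{-O(1)}\big(\nu\kappa(k+k')\big)^{O(k+k')}\le\varepsilon^{-O(1)}\exp\!\big(O(k^2+k'^2+\log^2(\nu\kappa))\big),$$
where all constants in this display are absolute. The factor involving $k'$ is $O(1/\varepsilon)$. The remaining exponential is $\exp(O((\log\log N)^2))$ with a query-dependent constant, and so is at most $g(\varphi)N$. Multiplying by the cost of one evaluation, given by Corollary 5.5, completes the proof. ∎

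## 7 Lower bounds

### 7.1 Spread and width multiply

*Proof of Theorem 2.2.* We will take $c\le1/3$, so that $k=\lfloor\kappa w/3\rfloor\ge\kappa w/6$. Given a 3-CNF formula with $\mu$ clauses, split the clauses into $k$ groups of size at most $b=\lceil\mu/k\rceil$. A value $x_i$ assigns truth values to the literal occurrences of group $i$ so that every clause of the group is satisfied. There are at most $7^b$ such values.

Consistency between occurrences of the same variable is a system of at most $3\mu$ affine equations over $\mathbb F_2$. Its residual vector is a sum of $k$ vectors, the $i$th depending only on $x_i$. Read these vectors as coefficient lists of polynomials $Q_{i,x_i}$ over the field $\mathbb F$ of size $2^b$. The formula is satisfiable exactly when $Q_x=\sum_iQ_{i,x_i}$ is the zero polynomial for some $x$.

Introduce variables $y_0,\dots,y_k$ over $\mathbb F^2$. Let $\psi_i(y_{i-1},x_i,y_i)$ be the indicator that, for some $a,s\in\mathbb F$,
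$$y_{i-1}=(a,s),\qquad y_i=(a,\ s+Q_{i,x_i}(a)).$$
In $\psi_1$ and $\psi_k$, also require the second coordinate of $y_0$ and of $y_k$, respectively, to be zero. Then $\sum_y\prod_i\psi_i$ is the number of roots of $Q_x$ in $\mathbb F$.

Take $w$ copies of the $y$-variables and their factors, all sharing the $x_i$. Aggregate the $x_i$ with exponent $\kappa$ on the outside, and sum all copies of $y$ on the inside. The $i$th bag of a path decomposition holds $x_i$ and all copies of $y_{i-1}$ and $y_i$. It is covered by $w$ edges, so $\mathsf{fhtw}\le w$. Also $N\le28^b$.

If the formula is satisfiable, then $\varphi\ge2^{bw}$. Otherwise
$$\varphi\le(3\mu)^w\,7^{bk/\kappa}\le(3\mu\cdot7^{b/3})^w.$$
Since $7^{1/3}<2$, a factor-2 approximation separates the two cases for large $\mu$.

As $c\kappa w\ge1$, building the factors and running an $O(N^{c\kappa w})$ algorithm take time $2^{30c\mu}\mathrm{poly}(\mu)$ in total. This contradicts rETH when $c<\delta_0/30$. ∎

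**Remark 7.1.** Replace the outer power sums by max. The same reduction then works with $w=1$ and every $k$. So under rETH, acyclic queries with a max block outside a sum block have no FPTRAS. This is the parameterized counterpart of the hardness of marginal MAP [19]. It shows that Theorem 2.1 cannot allow max in arbitrary positions.

### 7.2 The dichotomy

*Proof of Corollary 2.3.* Bounded submodular width suffices by Theorem 2.1.

For the converse we use Marx's theorem [18]: if constraint satisfaction on a recursively enumerable class of hypergraphs of unbounded submodular width is fixed-parameter tractable, with the hypergraph as parameter, then ETH fails. His reduction is deterministic, so a bounded-error algorithm would refute rETH.

With $0/1$ factors, $\varphi>0$ exactly when the corresponding constraints have a solution. Given a hypergraph from the class, we find a query on it by enumeration. An FPTRAS then decides constraint satisfaction with bounded error. ∎

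### 7.3 High precision

*Proof of Proposition 2.4.* The variable $y$ must be eliminated first, and the resulting bag has fractional edge cover number $k$. This is the star example of [1], and it gives FAQ-width $k$.

Take a CNF formula with $v$ variables and $\mu$ clauses. Split the variables into $k$ groups of size at most $\lceil v/k\rceil$, and let $x_i$ assign group $i$. Let $y$ range over the clauses and one extra value $*$. For a clause $y$, let $\psi_i(x_i,y)$ be the indicator that $x_i$ satisfies none of its literals. Put $\psi_1(x_1,*)=\tau$ and $\psi_i(x_i,*)=1$ for $i>1$.

If $x$ violates $a(x)$ clauses, the query has value
$$\varphi(\tau)=\sum_x\sqrt{a(x)+\tau^2}.$$
Compared with $\varphi(0)$, a satisfying assignment adds $\tau$, and any other assignment adds at most $\tau^2/2$. For $\tau=2^{-v-1}$, the number $(\varphi(\tau)-\varphi(0))/\tau$ is therefore within $1/4$ of the number of satisfying assignments.

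Approximating both values with $\log(1/\varepsilon)=O(v+\log\mu)$ determines that number. Since $N\le2^{\lceil v/k\rceil}(\mu+1)$, the stated running time would contradict the strong form of rETH. ∎

## 8 Concluding remarks

For power-sum queries of bounded spread, the order of the aggregates can determine the exponent of high-precision evaluation. Under rETH, it has no effect on whether a fixed-parameter approximation scheme exists.

The function $g$ in Theorem 2.1 is large, and we do not know whether it can be made polynomial at bounded fractional hypertree width. Our lower bound places large exponents outside small ones, so it may be possible to replace $\kappa$ by $\max_{s\le t}p_s/p_t$. Product aggregates lie outside our results.

## References

[1] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016. arXiv:1504.04044.

[2] M. Abo Khamis, H. Q. Ngo, D. Suciu. PANDA: Query evaluation in submodular width. arXiv:2402.02001.

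[3] M. Abo Khamis, R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Functional aggregate queries with additive inequalities. arXiv:1812.09526.

[4] M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Join size bounds using $\ell_p$-norms on degree sequences. arXiv:2306.14075.

[5] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[6] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? STOC 2021.

[7] A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707.

[8] F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. Duke Math. J. 6, 1940.

[9] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research 70, 2022.

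[10] T. Dam, C. D'Eramo, J. Peters, J. Pajarinen. A unified perspective on value backup and exploration in Monte-Carlo tree search. arXiv:2202.07071.

[11] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. SIAM J. Comput. 51, 2022.

[12] J. Focke, L. A. Goldberg, M. Roth, S. Živný. Approximately counting answers to conjunctive queries with disequalities and negations. arXiv:2103.12468.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.

[14] T. S. Jayram, D. P. Woodruff. The data stream space complexity of cascaded norms. FOCS 2009.

[15] M. Joglekar, R. Puttagunta, C. Ré. AJAR: Aggregations and joins over annotated relations. PODS 2016.

[16] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM 66, 2019.

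[17] Q. Liu, A. Ihler. Bounding the partition function using Hölder's inequality. ICML 2011.

[18] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. J. ACM 60, 2013.

[19] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. J. Artif. Intell. Res. 21, 2004.

[20] W. Ping, Q. Liu, A. Ihler. Decomposition bounds for marginal MAP. NIPS 2015. arXiv:1511.02619.

[21] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inf. Comput. 82, 1989.
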